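# Total coherence: Direction of nonlinear connectivity without time order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual spectra detect nonlinear dependence between two time series through a regression of one series on the other. The regression can be run in either direction. Its filters are two-sided, so time order cannot tell which direction is right. We show that the joint distribution can. For smooth, nondegenerate nonlinear filters of possibly infinite memory, we determine all cases in which an additive noise model also holds in the reverse direction. No model is imposed on the reverse filter or the reverse noise. Up to linear filtering there are exactly three exceptional families: Gaussian pairs, a family of gamma random fields, and an explicit memoryless family. No nonlinear Volterra model is among them. The conclusion is unchanged if each series is observed through its own unknown filter, such as a hemodynamic response. For Gaussian input and noise, nonlinearity makes the total coherence strictly larger in the true direction, in a logarithmic average over frequencies. We also give consistent estimators of the direction.

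## 1. Introduction

Studies of brain connectivity ask which regions interact and which region drives which. The second question is hard to answer from functional magnetic resonance imaging (fMRI). Each region is seen through its own hemodynamic response, and a slow response in the driving region can make the effect appear before the cause. This is a difficulty for Granger causality and for methods based on phase. See David et al. (2008), Smith et al. (2011) and Seth et al. (2013).

Coherence is unaffected by such filters, but it is symmetric and sees only linear dependence. Goto et al. (2023) extended it by regressing one series on two-sided filters of the other series and of its lagged products, with independent additive noise. The resulting *residual spectra* measure what each nonlinear term adds. In their fMRI study, every region serves both as input and as output. This raises a basic question. Can such a model be true in both directions, or does nonlinear connectivity have a direction of its own?

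For two scalar variables the answer is known. Shimizu et al. (2006) treated linear models. Hoyer et al. (2009) derived a differential equation that every reversible additive noise model must satisfy, and Zhang and Hyvärinen (2009) listed its solutions. Peters et al. (2014) extended the theory to graphs of scalar variables. For random vectors, Göbler et al. (2025) obtained a tensor version of the equation but did not solve it. For time series, Hyvärinen et al. (2010) and Peters et al. (2013) assume one-sided equations of finite order, a structure that unknown filters destroy. To our knowledge, the reversible cases have not been classified for two-sided nonlinear filters.

We give this classification. The main step shows that the reverse noise, at first an arbitrary stationary process, must be a linear filter of an i.i.d. sequence. Its proof combines a dimension count for stationary random matrices with the curvature, in the sense of Efron (1975), of the conditional laws of the input. It follows that the only non-Gaussian exceptions whose memory cannot be filtered away are certain gamma fields.

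Some ingredients have precedents. The memoryless exceptions are those of Zhang and Hyvärinen (2009). The normal and log-gamma laws appear for the reason found by Ferguson (1962): their location families are one-parameter exponential families. Fields with gamma conditionals are familiar models (Besag, 1974; Cemgil and Dikmen, 2007). Our spectral inequality adapts the entropy comparison used for scalar variables by Bühlmann et al. (2014) and Kpotufe et al. (2014).

Section 2 defines the total coherence. Section 3 presents the model, examples and the classification. Section 4 shows how to recover the direction from data. All proofs are in the Appendix.

## 2. Total coherence

Let $(X,Y)=(X_t,Y_t)_{t\in\mathbb Z}$ be a strictly stationary pair with bounded spectral densities. We write $f_W$ for the spectral density of a process $W$. Conditioning on $X$ or $Y$ always means conditioning on the whole path. Put
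$$\epsilon_t:=Y_t-{\rm E}(Y_t\mid X),\qquad \eta_t:=X_t-{\rm E}(X_t\mid Y).$$
The *total coherences* are
$$\mathcal C_{X\to Y}(\lambda):=1-\frac{f_\epsilon(\lambda)}{f_Y(\lambda)},\qquad \mathcal C_{Y\to X}(\lambda):=1-\frac{f_\eta(\lambda)}{f_X(\lambda)}.$$
Both lie between the ordinary squared coherence and one.

To interpret them, take a sequence of covariate processes, beginning with $X$, whose shifts span all centered square-integrable functions of $X$. Orthogonalize them successively, as in Goto et al. (2023). The projections of $Y$ then sum to ${\rm E}(Y\mid X)-{\rm E}Y$. Thus $\mathcal C_{X\to Y}$ is the sum of the residual spectra of all orders, divided by $f_Y$.

Call a summable sequence $h$ an *observation filter* if $\log|\hat h|$ is integrable, where $\hat h$ is its transfer function. Every nonzero one-sided summable filter qualifies, whatever its delay. Suppose that we observe
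$$(h_1*X,\;h_2*Y)\tag{1}$$
with unknown observation filters $h_1,h_2$. Since $\hat h_i\ne0$ a.e., filtering preserves the closed linear span of each centered process, and hence its $\sigma$-field. The residuals become $h_2*\epsilon$ and $h_1*\eta$. So both total coherences are unchanged. So is the truth of each of the statements "$\epsilon$ is independent of $X$" and "$\eta$ is independent of $Y$".

## 3. Reversible regression models

Our model is
$$Y_t=U_t+\epsilon_t,\qquad U_t=F\big((X_{t+k})_{k\in\mathbb Z}\big),\tag{2}$$
where $X$ is strictly stationary and $\epsilon$ is i.i.d. and independent of $X$. Constants may be moved between $U$ and $\epsilon$. Through (1), the model also covers noise that is a linear process.

We call the pair *reversible* if $\eta$ is independent of $Y$. Equivalently, $X$ is the sum of some square-integrable nonlinear filter of $Y$ and some stationary process independent of $Y$. If the pair is not reversible, the law of (1) determines which series is the input.

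**Assumption 3.1.**

(A1) $X$ and $Y$ have bounded spectral densities, and the tail $\sigma$-field $\bigcap_n\sigma(X_t:|t|>n)$ is trivial.

(A2) $\epsilon_0$ has a density $p_\epsilon=e^\nu$ with $\nu$ real analytic on $\mathbb R$. The functions $p_\epsilon,p_\epsilon',p_\epsilon''$ are bounded, $\nu'(\epsilon_0)\in L^4$, and $\nu''(\epsilon_0),\nu'''(\epsilon_0)\in L^2$.

(A3) For each finite $I\subset\mathbb Z$, the law of $X_I$ given $(X_{I^c},Y)$ has a positive $C^2$ density, and each $U_j$ is $C^1$ in $X_I$. Let $\beta_i$ and $\Gamma_{ik}$ be the first and second derivatives of the logarithm of this density, and let $K_{ji}:=\partial U_j/\partial X_i$. Then
$$\|\beta_0\|_{L^2}+\sum_i\big(\|\Gamma_{0i}\|_{L^2}+\|K_{0i}\|_{L^2}\big)<\infty.$$

(A4) Either (a) almost surely, no nonzero $c\in\ell^2$ satisfies $K^\top c=0$; or (b) the noise is Gaussian and $\mathcal C_{X\to Y}>0$ a.e.

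Conditions (A1)–(A3) express weak dependence and smoothness. Condition (A4) plays the role of the scalar requirement that the regression function have a nonvanishing derivative. For Gaussian noise, it holds whenever the ordinary coherence is nonzero a.e. The next lemma covers other noise laws.

**Lemma 3.1.** Suppose (A1)–(A3). Assume that, for some finite filter $d$ whose transfer function has no zeros, $(d*U)_0$ is a nonconstant real analytic function of finitely many $X_t$. Then (A4)(a) holds.

**Example 3.1 (Volterra models).** As in Goto et al. (2023), let
$$U=\sum_{r=1}^R b_r*\phi_r(X),\tag{3}$$
where the $b_r$ are summable and the $\phi_r$ are monomials in lagged values, such as $X_t$ and $X_tX_{t-u}$. Let $X$ be Gaussian with summable autocovariances and positive spectral density. Let the noise have finite variance and satisfy (A2) with bounded $\nu''$. The normal and logistic laws qualify, as do $t$ laws with more than two degrees of freedom.

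Then (A1) holds. If $J_X$ is the inverse covariance matrix of $X$, Bayes' formula gives
$$\beta_i=-\{J_X(X-{\rm E}X)\}_i-\sum_jK_{ji}\nu'(\epsilon_j),$$
$$\Gamma_{ik}=-(J_X)_{ik}+\sum_j\{K_{ji}K_{jk}\nu''(\epsilon_j)-(\partial_kK_{ji})\nu'(\epsilon_j)\}.$$
Only finitely many monomials involve $X_I$, so these series converge locally uniformly in $X_I$. Summability of the $b_r$ and of the rows of $J_X$ gives (A3). Lemma 3.1 applies when $U$ is nonconstant and the $b_r$ are finite or ARMA filters.

**Example 3.2 (gamma fields).** Let $r_1,r_2\ge0$, and let $c_k\ge0$ be summable. We call $(X,Y)$ a *gamma field* if
$$Y_t=-\log\Big(r_2+\sum_kc_ke^{X_{t-k}}\Big)+\log\gamma_t,\qquad X_t=-\log\Big(r_1+\sum_kc_ke^{Y_{t+k}}\Big)+\log\gamma_t',\tag{4}$$
where $\gamma$ is an i.i.d. gamma sequence independent of $X$, and $\gamma'$ is an i.i.d. gamma sequence independent of $Y$.

Such pairs exist for all $r_1,r_2>0$ and every finitely supported $c\neq0$. To see this, take $\alpha_1,\alpha_2>0$ and consider on a finite interval the density proportional to
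$$\exp\Big\{\sum_t(\alpha_1x_t+\alpha_2y_t-r_1e^{x_t}-r_2e^{y_t})-\sum_{t,k}c_ke^{x_{t-k}+y_t}\Big\}.$$
Group the sites into blocks so that only adjacent blocks interact. The transfer kernel is positive and bounded with respect to a finite measure. By Jentzsch's theorem it has a simple dominant eigenvalue. As both ends of the interval recede, the laws therefore converge to a stationary, geometrically $\beta$-mixing Markov chain of finite order. Its conditional laws are (4).

This chain satisfies Assumption 3.1. Indeed, $\beta_i=\alpha_1-\gamma_i'$ and $\Gamma_{ik}=-\delta_{ik}\gamma_i'$, and Lemma 3.1 applies.

Call a filter *invertible* if the modulus of its transfer function is bounded away from zero and infinity. Such filters are applied after centering. The following is our main result.

**Theorem 3.1.** Suppose (2) and Assumption 3.1. The pair is reversible if and only if, for some invertible filter $w$ and constant $\mu\ne0$, the pair $(w*X,\mu Y)$ is one of the following:

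1. a jointly Gaussian pair;
2. a gamma field (4);
3. an i.i.d. sequence of pairs with density proportional to
$$e^{\alpha_1x+\alpha_2y}\big(c_{00}+c_{10}e^x+c_{01}e^y+c_{11}e^{x+y}\big)^{-\alpha_0},\qquad c_{kl}\ge0,\quad\alpha_0>0.\tag{5}$$

**Corollary 3.1.** Suppose (2) and Assumption 3.1. The law of the filtered pair (1) determines the direction in each of the following cases:

(a) some $K_{0i}$ is unbounded, as happens for every nonlinear model (3);

(b) the noise is Gaussian and the pair is not jointly Gaussian;

(c) the noise is not normal, log-gamma or log-$F$, up to location and scale.

**Remark 3.1.** The analogue of (b) is false for random vectors. Let $W,Z,\epsilon$ be independent standard normal variables and let $\phi$ be any polynomial. Put
$$X=(X_1,X_2)=(\phi(W)+Z,\,W),\qquad Y=X_1-\phi(X_2)+\epsilon.$$
This model is reversible. It has more inputs than outputs, as does every finite window of a filter with memory. Our proof works on the whole time axis, where there is one input and one output per unit time.

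**Remark 3.2.** Some condition like (A4) is needed. Independent series are reversible. A linear Gaussian model also stays reversible if we add to the input an independent non-Gaussian process whose spectrum lies outside the pass band.

## 4. Estimation of the direction

For Gaussian input and noise, the direction can be read from the residual spectra alone. Define
$$\Delta:=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{1-\mathcal C_{Y\to X}(\lambda)}{1-\mathcal C_{X\to Y}(\lambda)}\,{\rm d}\lambda .$$
This index changes sign when the series are exchanged, and it is unaffected by the filters in (1). Let $\sigma_W^2$ be the one-step linear prediction error variance of $W$. Kolmogorov's formula gives
$$\Delta=\log\frac{\sigma_\eta\sigma_Y}{\sigma_X\sigma_\epsilon}.\tag{6}$$

**Theorem 4.1.** Suppose (2) and Assumption 3.1. Then $\Delta$ is finite. If $X$ and $\epsilon$ are Gaussian, then $\Delta\ge0$, with equality if and only if $U$ is a linear filter of $X$ plus a constant.

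Gaussianity of the input matters here, since a linear $F$ gives $\Delta\le0$ for every input. In general we use independence of the residuals instead.

Let $\varphi_1=1,\varphi_2,\ldots$ enumerate the functions $\cos(\tau\cdot x)$ and $\sin(\tau\cdot x)$, where $\tau$ is a finitely supported rational sequence. Order them so that $\varphi_r$ involves only lags $|k|\le r$. Put
$$R_{Y\to X}:=\sum_{r,s\ge1}2^{-r-s}\big|{\rm Cov}\{\varphi_r(\eta),\varphi_s(Y)\}\big|,$$
and define $R_{X\to Y}$ symmetrically. Then $R_{Y\to X}=0$ exactly when $\eta$ is independent of $Y$.

For the rest of this section, $(X,Y)$ denotes the filtered pair (1), observed at $t=1,\ldots,n$. Choose integers $d_n\to\infty$ with $d_n^7/n\to0$. All least squares fits below constrain the $\ell^1$ norm of the coefficients to be at most $d_n$. All sample averages use those $t$ for which every term is available.

Regress $X_t$ on $\varphi_r(Y_{t+\cdot})$, $r\le d_n$, and call the residuals $\hat\eta_t$. Define $\hat R_{Y\to X}$ from their sample covariances, with $r,s\le d_n$. Define $\hat R_{X\to Y}$ symmetrically.

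Let $\hat\sigma_\eta^2$ be the residual mean square when $X_{t-1},\ldots,X_{t-d_n}$ are added to this regression. Let $\hat\sigma_X^2$ be the residual mean square when only these lags and a constant are used. Define $\hat\sigma_\epsilon^2$ and $\hat\sigma_Y^2$ symmetrically, and obtain $\hat\Delta$ from (6).

**Theorem 4.2.** Suppose that the unfiltered pair satisfies (2) and Assumption 3.1. Suppose that the observed pair is geometrically $\alpha$-mixing and has a finite moment of order greater than four. Then $\hat R_{X\to Y}$, $\hat R_{Y\to X}$ and $\hat\Delta$ are consistent. In particular, outside the three families of Theorem 3.1,
$${\rm P}(\hat R_{X\to Y}<\hat R_{Y\to X})\to1 .$$
For Gaussian input and noise and nonlinear $F$, we also have ${\rm P}(\hat\Delta>0)\to1$.

**Remark 4.1.** Theorem 4.2 gives no rate, and we make no claim about short fMRI records. Our results do not cover feedback, hidden common drivers, subsampling, or measurement noise in the input. The classification remains open when the forward noise is also an arbitrary stationary process.

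## Appendix A: Proofs

We write $a\cdot b$ and $\|a\|$ for the inner product and norm of $\ell^2=\ell^2(\mathbb Z)$, and $\mathbf e_i$ for its unit vectors. "Span" means closed linear span. For fixed sequences $v$ and $w$, the symbols $v_i$ and $w_i$ denote their shifts by $i$.

### A.1. Proof of Lemma 3.1

Convolution with $d$ is boundedly invertible on $\ell^2$, so we may assume that $U_0$ itself depends only on $X_{-m},\ldots,X_m$. By analyticity and (A3), each diagonal of $K$ is either identically zero or a.s. free of zeros. At least one is of the second kind.

Hence $K^\top c=0$ is a recurrence whose solution space has dimension at most $2m$. The orthogonal projection $\Pi$ onto its $\ell^2$ solutions satisfies $\sum_j\Pi_{jj}\le2m$. Since $\Pi_{jj}$ is stationary and nonnegative, $\Pi=0$. ∎

### A.2. Preliminaries for Theorem 3.1

For a process $W$, a *fibre* is the set obtained by fixing $W_{I^c}$ and letting $W_I$ vary, where $I$ is finite. Call a stationary process *regular* if it has a bounded spectral density, a trivial tail, and conditional densities on fibres that are locally bounded away from zero. For a function $T$ of $W$, let $\partial_iT$ denote its distributional derivative on almost every fibre, and put $\nabla T=(\partial_iT)_i$.

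**Lemma A.1.** Let $W$ be regular.

(a) If $T_n\to T$ and $\partial_iT_n\to T'$ in $L^1$, then $\partial_iT=T'$. This part does not use the tail condition.

(b) If $\nabla T=0$, then $T$ is constant.

(c) If $\nabla T$ is a random multiple of a fixed nonzero $w\in\ell^2$, then $T$ is a locally absolutely continuous function of $w\cdot(W-{\rm E}W)$.

*Proof.* In (a), a subsequence converges locally in $L^1$ on almost every fibre. In (b), $T$ is a function of $W_{I^c}$ for every $I$.

For (c), put $Z=w\cdot(W-{\rm E}W)$ and choose $l$ with $w(l)\ne0$. On fibres with $l\in I$, the function $T$ is constant in the directions orthogonal to $w$. So $T$ is measurable with respect to $\sigma(Z)\vee\sigma(W_{I^c})$ for every such $I$. The law of $(Z,(W_i)_{i\ne l})$ is equivalent to the product of a normal law and the law of $(W_i)_{i\neq l}$. Under this product, the intersection of these $\sigma$-fields is $\sigma(Z)$, because the tail is trivial. Absolute continuity follows by varying $W_l$. ∎

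**Lemma A.2.** Under (A1)–(A3), $X$ and $Y$ are regular. A function of $(X,Y)$ that is a.s. invariant under each finitely supported translation is constant. In particular, a variable that is both a function of $X$ and a function of $Y$ is constant.

*Proof.* The fibre densities of $X$ and of $Y$ are mixtures of positive continuous densities. They are therefore positive and lower semicontinuous. By (A2) and (A3), finitely supported translations of $x$ or $y$ preserve null sets.

Let $T$ be invariant. Given $X$, it is a tail function of the i.i.d. sequence $\epsilon$. By Kolmogorov's zero-one law it is a function of $X$ alone. Invariance in $x$ and (A1) then make it constant. Tail functions of $Y$ are invariant, so the tail of $Y$ is trivial. ∎

We also use standard facts about finite von Neumann algebras (Murray and von Neumann, 1936; Takesaki, 2003, Section IX.2). Let $B=(B_{ij})$ be a matrix function of a stationary process. Call it *stationary* if shifting the process shifts both indices. Call it *square integrable* if also $\sum_i{\rm E}B_{i0}^2<\infty$.

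The bounded stationary matrices form a von Neumann algebra with the faithful normal finite trace ${\rm E}B_{00}$. Its affiliated operators form a $*$-algebra $\mathcal U$. This algebra contains the square-integrable matrices and the stationary diagonal matrices. The product of two square-integrable matrices is determined by the usual formula for its entries. The left and right supports of any element of $\mathcal U$ have the same trace. Consequently:

**(F)** A square-integrable $B$ is invertible in $\mathcal U$ if and only if its columns a.s. span $\ell^2$. Otherwise $B\Pi=0$ for some nonzero stationary orthogonal projection $\Pi$.

### A.3. Proof of Theorem 3.1

Gaussian pairs and gamma fields are reversible. In (5), the density of $x$ given $y$ is a translate of a fixed density proportional to $e^{\alpha_1x}(1+e^x)^{-\alpha_0}$, so this family is reversible too. Invertible filtering preserves reversibility. This proves sufficiency.

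For necessity, assume that the pair is reversible and that ${\rm E}X_0=0$. Put $G={\rm E}(X\mid Y)$, and let $Q$ be the law of $\eta$. The law $P_y$ of $X$ given $Y=y$ is the translate of $Q$ by $G(y)$. For fixed $y$, we therefore regard functions of $X$ as functions of $\eta$. The symbol "const" denotes a quantity that may depend on $y$ but not on $x$.

**Step 1: Score identities.** The variables $\beta_i$ and $\Gamma_{ik}$ are logarithmic derivatives of the fibre densities of $Q$. Thus they are functions of $\eta$ that do not depend on $y$. For finitely supported $a,b,\tau$, put
$$\beta(a)=\sum_ia(i)\beta_i,\qquad\Gamma(a,b)=\sum_{i,k}a(i)b(k)\Gamma_{ik},\qquad \hat Q(\tau)={\rm E}e^{\mathrm i\tau\cdot\eta}.$$
Integration by parts on fibres gives
$$\begin{aligned}{\rm E}\big[e^{\mathrm i\tau\cdot\eta}\beta(a)\big]&=-\mathrm i(\tau\cdot a)\hat Q(\tau),\\ {\rm E}\big[e^{\mathrm i\tau\cdot\eta}\{\beta(a)\beta(b)+\Gamma(a,b)\}\big]&=-(\tau\cdot a)(\tau\cdot b)\hat Q(\tau).\end{aligned}\tag{7}$$
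In particular, ${\rm E}\beta(a)=0$, ${\rm E}[(a\cdot\eta)\beta(a)]=-\|a\|^2$, and
$$\langle a,b\rangle:={\rm E}\beta(a)\beta(b)=-{\rm E}\Gamma(a,b).$$

By (A3), $\|\Gamma(a,b)\|_{L^2}\le C\|a\|\|b\|$. Since $f_\eta\le f_X$, we also have $\|a\cdot\eta\|_{L^2}\le C\|a\|$. These bounds and the Cauchy–Schwarz inequality show that $\langle a,a\rangle$ is comparable to $\|a\|^2$. Everything above therefore extends to $a,b,\tau\in\ell^2$, and
$$V:=\{\beta(a)+c:\ a\in\ell^2,\ c\in\mathbb R\}$$
is closed in $L^2(Q)$. Lemma A.1(a) gives $\partial_i\beta(a)=\Gamma(\mathbf e_i,a)$.

Next we differentiate in $y$. For a finite set $J$, let $\rho$ be the law of $X$ given $Y_{J^c}$. Then
$$P_y({\rm d}x)\propto\prod_{j\in J}p_\epsilon(y_j-U_j(x))\,\rho({\rm d}x).\tag{8}$$
By (A2), for integrable $T=T(X)$ the mean ${\rm E}_yT$ is $C^2$ in $y_J$. Its derivatives are ${\rm E}_y(Ts_j)$ and ${\rm E}_y(Ts_{jk})$, where
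$$s_j=\nu'(\epsilon_j)+{\rm const},\qquad s_{jk}=s_js_k+\delta_{jk}\nu''(\epsilon_j)+{\rm const}.$$
Both are centered and square integrable under $P_y$ for a.e. $y$. Hence
$$a_j:=\frac{\partial G}{\partial y_j}={\rm E}_y(\eta s_j),\qquad a_{jk}:=\frac{\partial^2G}{\partial y_j\partial y_k}={\rm E}_y(\eta s_{jk}).$$
Since $f_\eta$ is bounded, both vectors lie in $\ell^2$, and $\|a_j\|^2\le C\,{\rm E}_ys_j^2$. So the matrix $A=A(Y)$ with columns $a_j$ is square integrable.

Differentiate the identity ${\rm E}_ye^{\mathrm i\tau\cdot X}=e^{\mathrm i\tau\cdot G(y)}\hat Q(\tau)$ once and twice, for finitely supported rational $\tau$. Compare with (7). Uniqueness of Fourier transforms yields, for a.e. $y$,
$$s_j=-\beta(a_j),\qquad \Gamma(a_j,a_k)=\delta_{jk}\nu''(\epsilon_j)+\beta(a_{jk})+{\rm const}.\tag{9}$$
Differentiating the first identity in $x$ gives
$$\Gamma A=K^\top D,\qquad D:={\rm diag}\{\nu''(\epsilon_j)\}.\tag{10}$$

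**Step 2: The process $\eta$ is regular.** Only triviality of its tail needs proof. Let $E$ be a tail event, let $Q_E$ be the restriction of $Q$ to $E$, and let $Q_E^a$ be its translate by $a$.

For finitely supported $a$, the measure $Q_E^a$ is carried by $E$. Integration along fibres gives
$$\|Q_E^a-Q_E\|_{\rm TV}\le{\rm E}|\beta(a)|\le C\|a\|.$$
For $a\in\ell^2$, the translates by the truncations of $a$ are thus Cauchy in total variation. Their weak limit is $Q_E^a$, which is therefore also carried by $E$. The same holds for $E^c$. So $1_E(\eta+a)=1_E(\eta)$ a.s. for each $a\in\ell^2$.

Changing $y_j$ at fixed $x$ translates $\eta$ by an integral of $-a_j$. This integral lies in $\ell^2$, because ${\rm E}\|a_j\|<\infty$ and $Y$ is regular. It is a function of $Y$, which is independent of $\eta$. Hence $1_E(\eta)$ is invariant under finitely supported translations of $(x,y)$, and Lemma A.2 makes it constant.

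**Step 3: The vectors $a_j$ span $\ell^2$ a.s.** Suppose not. By (F), applied to the process $Y$, we have $A\Pi=0$ for a nonzero projection $\Pi=\Pi(Y)$. Then (10) gives $K^\top D\Pi=0$.

Under (A4)(a), the matrix $K$ is invertible in $\mathcal U$. So is $D$, since the zeros of $\nu''$ are isolated. This forces $\Pi=0$, a contradiction.

Under (A4)(b), $D$ is a nonzero multiple of the identity. The range of $\Pi(y)$ then lies in
$$N(y):=\{c\in\ell^2:K^\top c=0\ \ P_y\text{-a.s.}\}.$$
By (8), the null sets of $P_y$ do not depend on $y_J$. So the projection onto $N(Y)$ is a tail function of $Y$, and $N$ is deterministic. For nonzero $c\in N$, Lemma A.1(a) and (b) show that $c\cdot(U-{\rm E}U)=0$. This contradicts $f_U>0$ a.e.

**Step 4: Diagonalizing $\Gamma$ makes the reverse noise i.i.d.** Suppose that some nonzero $v\in\ell^2$ satisfies
$$\Gamma(v_i,v_k)=0\qquad(i\ne k).\tag{11}$$
The inner product $\langle\cdot,\cdot\rangle$ is shift invariant, so it is given by a Fourier multiplier $M$ bounded away from zero and infinity. Taking means in (11) shows that $|\hat v|^2M$ is constant. Thus $v$ is an invertible filter. There is then an invertible filter $w$ with $w_i\cdot v_k=\delta_{ik}$ and $b=\sum_i(w_i\cdot b)v_i$ for all $b\in\ell^2$. Put
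$$Z_i=w_i\cdot\eta,\quad \tilde X_i=w_i\cdot X,\quad\tilde G_i={\rm E}(\tilde X_i\mid Y),$$
$$\tilde A_{ij}=w_i\cdot a_j=\frac{\partial\tilde G_i}{\partial y_j},\qquad\tilde K_{ji}=(Kv_i)_j .$$

By (11), $\nabla\beta(v_i)=\Gamma(v_i,v_i)w_i$. Lemma A.1(c) gives $\beta(v_i)=\psi(Z_i)$ and $\Gamma(v_i,v_i)=\psi'(Z_i)$ for a locally absolutely continuous $\psi$. By (7), the law $q$ of $Z_I$ satisfies $\partial_iq=\psi(z_i)q$ in the sense of distributions. Hence the $Z_i$ are i.i.d. with density $e^\Psi$, where $\Psi'=\psi$. Equation (10) becomes
$$\tilde K_{ji}\,\nu''(\epsilon_j)=\tilde A_{ij}\,\psi'(Z_i).\tag{12}$$

We now establish (11) and solve (12). There are two cases, according to whether $\theta:=\nu'''/\nu''$ is constant.

**Step 5: The case of constant $\theta$.** Since $e^\nu$ is integrable, we can rescale $Y$ and translate $\epsilon$ so that $\nu''(z)=-e^{\kappa z}$ with $\kappa\in\{0,1\}$. Then $\nu''$ is an affine function of $\nu'$. By (9) and Step 3, $\Gamma(a,b)\in V$ for all $a,b$. We can therefore write
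$$\Gamma(a,b)=\beta(a\circ b)-\langle a,b\rangle.\tag{13}$$
This defines a bounded, commutative, shift-equivariant product on $\ell^2$.

The variable $\partial_l\Gamma_{ik}=\Gamma(\mathbf e_l,\mathbf e_i\circ\mathbf e_k)$ is a third distributional derivative of a log density. It is therefore symmetric in $i,k,l$. By (13), both $c\circ(a\circ b)$ and $\langle c,a\circ b\rangle$ are symmetric in $a,b,c$. So the operators $L_a:b\mapsto a\circ b$ commute, are self-adjoint for $\langle\cdot,\cdot\rangle$, and satisfy $L_aL_b=L_{a\circ b}$.

If the product is zero, take $\hat v=M^{-1/2}$. Then (11) holds and $\psi'=-1$.

Otherwise we argue as for the algebras of Ambrose (1945). The commutative $C^*$-algebra generated by the $L_a$ has a character that is nonzero on some $L_a$. Its value at $L_a$ is a bounded real linear functional $\langle a,u\rangle$. Multiplicativity gives
$$\langle b,a\circ u\rangle=\langle a\circ b,u\rangle=\langle a,u\rangle\langle b,u\rangle,$$
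so $a\circ u=\langle a,u\rangle u$. Put $v=u/\langle u,u\rangle$ and $\alpha_1=\langle v,v\rangle$. Then $v_i\circ v_k$ equals both $\langle v_i,v_k\rangle v_k/\alpha_1$ and $\langle v_i,v_k\rangle v_i/\alpha_1$.

Distinct shifts of a nonzero $\ell^2$ sequence are different. Hence $\langle v_i,v_k\rangle=0$ and $v_i\circ v_k=0$ for $i\ne k$, and (11) holds. Also $v\circ v=v$, so $\psi'=\psi-\alpha_1$. Since $e^\Psi$ is integrable, we may move a constant from $\tilde G$ to $Z$ and obtain $\psi(z)=\alpha_1-e^z$.

In both situations, $\psi'(z)=-e^{\kappa'z}$ with $\kappa'\in\{0,1\}$. Equation (12) reads
$$\tilde K_{ji}\,e^{-\kappa U_j-\kappa'\tilde X_i}=\tilde A_{ij}\,e^{-\kappa Y_j-\kappa'\tilde G_i}.\tag{14}$$
The left side is a function of $X$ and the right side is a function of $Y$. By Lemma A.2, both equal a constant $-c_{j-i}$. By Step 3, these constants do not all vanish.

*The mixed cases are impossible.* If $(\kappa,\kappa')=(0,1)$, then $\partial e^{-\tilde G_i}/\partial y_j=c_{j-i}$. A positive function on the line cannot have a nonzero constant derivative. If $(\kappa,\kappa')=(1,0)$, then $s_j=-e^{\epsilon_j}+{\rm const}$ is bounded above under $P_y$. But by (9) it is a nondegenerate normal variable.

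*The case $\kappa=\kappa'=0$.* Now $\eta$ and $\epsilon$ are Gaussian, and $K$ and $A$ are deterministic. By Lemma A.1, up to constants, $U=k*X$ for a summable filter $k$, and $G$ is a linear filter of $Y$. After centering,
$$\epsilon=(Y-k*G)-k*\eta .$$
The two terms are independent, and $\epsilon$ and $k*\eta$ are Gaussian. So ${\rm E}(\epsilon\mid Y)=Y-k*G$ is Gaussian. Being linear in $Y$, it is the linear projection of $\epsilon$ on $Y$. This projection is the invertible filter with transfer function $f_\epsilon/f_Y$. Hence $Y$ is Gaussian, and so is $(X,Y)=(G+\eta,Y)$. This is the first family.

*The case $\kappa=\kappa'=1$.* Now $e^{\epsilon_j}$ and $e^{Z_i}$ are gamma variables, and
$$\partial e^{-\tilde G_i}/\partial y_j=c_{j-i}e^{y_j}.$$
Letting $y_j\to\infty$ shows that $c_{j-i}\ge0$. For finite $J$, the difference $e^{-\tilde G_i}-\sum_{j\in J}c_{j-i}e^{Y_j}$ does not depend on $Y_J$. Letting $y_J\to-\infty$ shows that it is nonnegative. Its limit as $J\uparrow\mathbb Z$ is a tail function, so
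$$e^{-\tilde G_i}=r_1+\sum_kc_ke^{Y_{i+k}},\qquad r_1\ge0.$$
To see that $\sum c_k<\infty$, integrate over an event $E$ of positive probability on which this series is bounded. Identical distribution gives $\inf_k{\rm E}(e^{Y_k}1_E)>0$.

The first identity in (9) now gives, under $P_y$,
$$e^{-U_j}=r(y)+\sum_ic_{j-i}e^{\tilde G_i}(e^{Z_i}-\alpha_1).$$
Condition on finitely many $Z_i$ and let them tend to $-\infty$. Positivity yields $r(y)\ge\alpha_1\sum_ic_{j-i}e^{\tilde G_i}$. Thus $e^{-U_j}-\sum_ic_{j-i}e^{\tilde X_i}$ is a nonnegative function of $Y$. It is also a function of $X$, so it is a constant $r_2\geq 0$. This proves (4).

**Step 6: For nonconstant $\theta$, the memory can be filtered away.** The noise is not Gaussian, so (A4)(a) holds. In particular, a.s. no row of $K$ vanishes, and the support of $U_j$ contains an interval.

Let $S(a,b)$ and $n_j$ be the components orthogonal to $V$ of $\Gamma(a,b)$ and $\nu''(\epsilon_j)$. The bounded bilinear map $S$ does not depend on $y$. By (9),
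$$S(a_j,a_k)=\delta_{jk}n_j.\tag{15}$$

We claim that, for a.e. $y$, any two of the $n_j$ are linearly independent. Otherwise, for some $k\ne0$ and a set of $y$ of positive probability,
$$c\,\nu''(\epsilon_0)+c'\nu''(\epsilon_k)=\beta(b)+{\rm const},\qquad (c,c')\ne0.$$
Choose $c,c',b$ measurably in $y$, with $|c|+|c'|+\|b\|\le1$, and set them to zero off this set. Let $H$ and $B$ be the stationary matrices whose columns of index zero are $c\mathbf e_0+c'\mathbf e_k$ and $b$. Differentiation in $x$ gives
$$K^\top{\rm diag}\{\nu'''(\epsilon_j)\}H=-\Gamma B.$$
Since $\Gamma=K^\top DA^{-1}$ in $\mathcal U$, we obtain
$${\rm diag}\{\theta(\epsilon_j)\}H=-A^{-1}B.$$

The right side depends only on $Y$. Apply this identity to two copies of $X$ that are conditionally independent given $Y$, and subtract. For $j=0$ or $j=k$, it follows that $\theta(y_j-U_j)$ is $P_y$-a.s. constant on a set of $y$ of positive probability. The level sets of $\theta$ are discrete, and $U_j$ is continuous on fibres. Hence row $j$ of $K$ vanishes with positive probability. This contradiction proves the claim.

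By (15) and Step 3, there are $\chi_j=\chi_j(y)\in\ell^2$ with
$$S(a_j,b)=(\chi_j\cdot b)n_j,\qquad\chi_j\cdot a_k=\delta_{jk}.$$
Let $H_0=\{b:S(\cdot,b)=0\}$, and call $b$ *simple* if $S(\cdot,b)$ has rank one. Both notions are shift invariant and do not depend on $y$. By the claim, $b$ is simple exactly when just one of the numbers $\chi_j\cdot b$ is nonzero. In that case $b-(\chi_j\cdot b)a_j\in H_0$.

Fix one $y$ for which all this holds, and put $v=a_0$ and $w=\chi_0$. Every $v_i$ is simple. If $w\cdot v_i\ne0$ for some $i\ne0$, then $v_i-(w\cdot v_i)v\in H_0$. By Wiener's theorem on shift-invariant subspaces, $H_0$ consists of the sequences whose Fourier transforms vanish a.e. on a fixed set. The Fourier transform of $v_i-(w\cdot v_i)v$ is $\hat v$ times a factor that is nonzero a.e. So $v\in H_0$, which is false.

Therefore $w_i\cdot v_k=\delta_{ik}$. It follows that $\hat v$ and $\hat w$ are nonzero a.e., so the $v_i$ span $\ell^2$, and so do the $w_i$. Since each $w_i$ annihilates $H_0$, we get $H_0=0$.

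Now let $y$ vary. Each $v_i$ is a multiple of some $a_j(y)$. Every $j$ occurs, since $\chi_j(y)$ cannot annihilate all the $v_i$. Thus, for a.e. $y$, the $a_j(y)$ are nonzero multiples of the $v_i$ in some order.

Define $\tilde X,\tilde G,\tilde A,\tilde K$ by the formulas of Step 4, which only need $v,w\in\ell^2$. For $j\ne k$, at least one of $\partial\tilde G_i/\partial y_j$ and $\partial\tilde G_i/\partial y_k$ vanishes at a.e. $y$. The gradient of a $C^1$ function vanishes a.e. on its zero set. Hence
$$w_i\cdot a_{jk}=\frac{\partial^2\tilde G_i}{\partial y_j\partial y_k}=0\quad\text{for all }i,$$
so $a_{jk}=0$ for $j\neq k$.

By Lemma A.1(c), $\tilde A_{ij}=g_{j-i}(Y_j)$ for deterministic functions $g_l$. Since $(Y_j,Y_k)$ has a positive density, only one $g_l$ is nonzero. After shifting $v$ and $w$, we may assume that it is $g_0$. We obtain a $C^2$ function $g$, with $g'\ne0$ a.e., such that
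$$\tilde G_i=g(Y_i),\qquad a_j=g'(Y_j)v_j .$$

For $j\ne k$, equation (9) shows that $\Gamma(v_j,v_k)$ is constant, and so equals $-\langle v_j,v_k\rangle$. By (10),
$$\tilde K_{jk}(X)\,\nu''(Y_j-U_j)=-\langle v_j,v_k\rangle\,g'(Y_j).$$
Given $X$, the variable $Y_j$ has a positive density. If $\langle v_j,v_k\rangle\ne0$, the functions $\nu''(\cdot-u)$ would all be proportional to $g'$, for a set of $u$ dense in an interval. Then $\theta$ would have arbitrarily small periods and be constant. So $\langle v_j,v_k\rangle=0$ and $\tilde K_{jk}=0$. In particular (11) holds, and Step 4 applies.

Now $\nabla U_j=\tilde K_{jj}w_j$. Lemma A.1(c) gives $U_j=\phi(\tilde X_j)$, where $\phi$ is nonconstant and is $C^1$ by (A3). Thus
$$Y_j=\phi(\tilde X_j)+\epsilon_j,\qquad \tilde X_j=g(Y_j)+Z_j.$$
Given all other pairs, $(\tilde X_j,Y_j)$ has the two conditional densities $e^{\nu(y-\phi(x))}$ and $e^{\Psi(x-g(y))}$. They are positive, so they determine its joint law, and they do not involve the other pairs. Hence the pairs are i.i.d.

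**Step 7: The memoryless law.** What remains is the scalar problem of Zhang and Hyvärinen (2009). We solve it under our smoothness assumptions.

Put $m=1/g'$ where $g'\neq0$. Equations (9) and (10) with $j=k$ show that
$$\{\phi'(x)-m(y)\}\,\nu''(y-\phi(x))-m'(y)\,\nu'(y-\phi(x))\tag{16}$$
does not depend on $x$. On an interval where $\phi'\ne0$, write $u=\phi(x)$ and $\phi'(x)=\ell(u)$. By (16), $\ell$ is analytic. Differentiating in $u$ gives, wherever $\nu''(y-u)\ne0$,
$$\{\ell(u)-m(y)\}\,\theta(y-u)=\ell'(u)+m'(y).\tag{17}$$
For fixed $u$ this is a linear differential equation for $m$, so $m$ is analytic there. Apply $\partial_u\partial_y$ and use (17) once more. The result is
$$\{\ell(u)-m(y)\}\,(\theta''-\theta\theta')(y-u)=0.$$

If the first factor vanished identically on all such intervals, $\phi'$ and $g'$ would be reciprocal constants. Then $\epsilon_j$ would be an affine function of $Z_j$, and so independent of $Y_j$. This is impossible, since ${\rm Cov}(\epsilon_j,Y_j)>0$.

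Hence $\theta''=\theta\theta'$ on an interval. Equivalently, $\theta'=C_0\nu''$ for a constant $C_0$, which is nonzero because $\theta$ is nonconstant. Two integrations and analyticity give
$$\nu''=\tfrac12C_0(\nu')^2+C_1\nu'+C_2\quad\text{on }\mathbb R.$$
A nonconstant solution of this Riccati equation that exists on the whole line is a logistic curve between two real roots. After rescaling $Y$ and translating $\epsilon$, we therefore have
$$p_\epsilon(z)\propto e^{\alpha_2z}(1+e^z)^{-\alpha_0},\qquad 0<\alpha_2<\alpha_0.$$

The density of $(\tilde X_j,Y_j)$ is thus $e^{\alpha_2y}\{B_0(x)+B_1(x)e^y\}^{-\alpha_0}$, with $B_0,B_1>0$ and $B_0/B_1=e^\phi$ nonconstant. Put $\Lambda=e^{-\Psi/\alpha_0}$. The reverse factorization of the density gives
$$\Lambda(x-g(y))=B_2(y)\{B_0(x)+B_1(x)e^y\}$$
for a positive function $B_2$.

So the translates of the $C^1$ function $\Lambda$ over an interval span the two-dimensional space generated by $B_0$ and $B_1$. Differentiating with respect to the translation shows that this space is invariant under ${\rm d}/{\rm d}x$. It is therefore the solution space of a second-order linear equation with constant coefficients.

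This space contains two linearly independent positive functions. Hence the characteristic roots $\rho_1,\rho_2$ are real and distinct, and $B_0,B_1$ are nonnegative combinations of $e^{\rho_1x}$ and $e^{\rho_2x}$. Rescaling $x$ by $\rho_2-\rho_1$ gives (5). ∎

### A.4. Proof of Corollary 3.1

The noise is normal in the first family, log-gamma in the second and log-$F$ in the third. This proves (b) and (c).

In the first family, $K$ is deterministic. In the other two, direct differentiation gives $\sum_i|\tilde K_{ji}|\le1$ after rescaling. Since $\nabla U_j=\sum_i\tilde K_{ji}w_i$, all the $K_{ji}$ are bounded.

In (3), each $K_{0i}$ is a polynomial in finitely many variables whose joint law has full support. If these polynomials are all bounded, they are constant, and $U$ is linear by Lemma A.1. This proves (a). Section 2 transfers the conclusions to (1). ∎

### A.5. Proof of Theorem 4.1

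Let $\mathsf h$ denote differential entropy. A density on the line with Fisher information $\mathcal I$ has entropy at least $\frac12\log(2\pi e/\mathcal I)$ (Stam, 1959). By conditioning and Jensen's inequality,
$$h_*:=\mathsf h(X_0\mid X_{<0},Y)\ge \mathsf h(X_0\mid X_{\ne0},Y)\ge\tfrac12\log(2\pi e/{\rm E}\beta_0^2)>-\infty.$$
Let $\xi_t$ be the linear innovations of $\eta$. Then $h_*=\mathsf h(\xi_0\mid\eta_{<0},Y)$, so
$$h_*\le\tfrac12\log(2\pi e\sigma_\eta^2)-\mathsf I(\xi_0;\eta_{<0},Y),\tag{18}$$
where $\mathsf I$ denotes mutual information. Thus $\sigma_X\ge\sigma_\eta>0$. Also $\sigma_Y\ge\sigma_\epsilon>0$, so $\Delta$ is finite.

Now let $X$ and $\epsilon$ be Gaussian. The chain rule gives
$$\mathsf h(X_1^n)+n\,\mathsf h(\epsilon_0)\le \mathsf h(X_1^n,Y_1^n)=\mathsf h(Y_1^n)+\sum_{t=1}^n\mathsf h(X_t\mid X_1^{t-1},Y_1^n).$$
The summands lie between $h_*$ and $\mathsf h(X_0)$. They tend to $h_*$ as $t$ and $n-t$ grow, by continuity of mutual information along increasing $\sigma$-fields. Bound $\mathsf h(Y_1^n)$ by the Gaussian entropy with the same covariance, divide by $n$, and let $n\to\infty$. With (6) and (18), this gives
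$$\Delta\ge \mathsf I(\xi_0;\eta_{<0},Y)\ge0.$$

If $\Delta=0$, each $\xi_t$ is independent of $(\xi_{<t},Y)$. The whole sequence $\xi$ is then independent of $Y$. Since $\eta$ has a spectral density and $\sigma_\eta>0$, its Wold decomposition has no deterministic part. So $\eta$ is independent of $Y$. By Theorem 3.1 the pair is jointly Gaussian, and $U$ is linear.

Conversely, if $U$ is linear, the pair is Gaussian. Both total coherences then equal the ordinary squared coherence, and $\Delta=0$. ∎

### A.6. Proof of Theorem 4.2

Each regression involves $O(d_n^2)$ sample second moments. By the covariance inequality for $\alpha$-mixing sequences, each has variance $O(d_n/n)$, uniformly. Their largest error is therefore $O_p(d_n^{3/2}n^{-1/2})$. Over coefficient vectors of $\ell^1$ norm $O(d_n)$, sample and population mean squares differ uniformly by
$$O_p(d_n^{7/2}n^{-1/2})=o_p(1).\tag{19}$$

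The variables $\varphi_r(Y)$ span $L^2(\sigma(Y))$, and $\eta$ is orthogonal to this space. Hence
$$\sigma_\eta^2=\inf{\rm E}\Big(X_0-\sum_{k\ge1}b_kX_{-k}-\sum_rc_r\varphi_r(Y)\Big)^2,$$
where the infimum runs over finitely supported coefficients. By (19), $\hat\sigma_\eta^2$ is consistent. The other three variances are treated in the same way. All four limits are positive, by Section A.5 and the integrability of $\log|\hat h_i|$. So $\hat\Delta$ is consistent.

Let $\hat G$ be the fitted regression of $X_t$ on the $\varphi_r(Y_{t+\cdot})$. By (19) and orthogonality, its population $L^2$ distance from $G={\rm E}(X\mid Y)$ tends to zero in probability. Given $\delta>0$, choose a fixed finite combination $G^*$ of the $\varphi_r$ within distance $\delta$ of $G$.

The sample mean square of $\hat G-G^*$ is at most $\delta^2+o_p(1)$ by (19). The same bound holds for $G-G^*$ by the ergodic theorem. Therefore $n^{-1}\sum_t(\hat\eta_t-\eta_t)^2\to0$ in probability.

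Each $\varphi_r$ is bounded and Lipschitz in finitely many coordinates. So every sample covariance in $\hat R_{Y\to X}$ converges to its population value. The weights are summable, so $\hat R_{Y\to X}$ is consistent. The same argument applies to $\hat R_{X\to Y}$.

Finally, $R_{X\to Y}=0$ by (2), while $R_{Y\to X}>0$ outside the three families by Theorem 3.1. The last assertion follows from Theorem 4.1. ∎
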